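\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\gR}{g_{\rm R}}
\newcommand{\gS}{g_{\rm SP}}

\title{A Short Proof that RpGAN Has No Bad Basins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of loss shapes the global landscape of a GAN. Sun, Fang and Schwing showed that the empirical loss of the relativistic pairing GAN (RpGAN) has no bad basins: a non-increasing path leads from every point to a global minimum. Their proof evaluates the loss by splitting a directed graph into cycles and trees. We give a half-page proof of the full theorem that uses no graph. Pick a data point that the generator has dropped, and move the generated sample paired with it straight to it. The loss is constant on the way and falls on arrival. With $n$ samples, at most $n$ such moves reach a global minimum. The same argument identifies the global minima, and it treats all dimensions and all admissible losses at once.
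\end{abstract}

\section{Introduction}

Generative Adversarial Nets (GANs) \citep{goodfellow} fit a distribution through a game between a generator and a discriminator. The relativistic pairing GAN (RpGAN) \citep{jm1} scores each generated sample against a true sample. There are both statistical and optimization reasons to use this loss.

On the statistics side, Jolicoeur-Martineau \citep{jm2} showed that the population loss is a divergence for a broad class of concave functions. On the optimization side, Sun, Fang and Schwing \citep{sfs} studied the empirical loss. They found exponentially many sub-optimal strict local minima for separable-GANs, a class that contains the original GAN. Their main theorem says that for RpGAN, every point has a non-increasing path to a global minimum. This theorem is part of the motivation for R3GAN and its successor \citep{r3gan,r3gan2}. We know of no earlier proof other than the one in \citep[Appendix J]{sfs}, which Tab.~\ref{tab} compares with ours. Appendix~\ref{app:related} lists the ideas that we borrow.

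\begin{table}[h]
\centering\small
\caption{Two proofs of the RpGAN landscape theorem, for data in $\dR^d$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & Sun, Fang and Schwing \citep{sfs} & This work\\
\midrule
Combinatorics & decomposition into cycles and trees & count the pairs with $y_j=x_j$\\
Discriminator & built from depths in the trees & change one value\\
Samples off the data set & reduction using artificial data & no separate case\\
Path & detour if $d\ge2$, early stop if $d=1$ & straight segments for all $d$\\
Concavity & used on each cycle & used once, at the endpoint\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Challenges and our solutions.}
The loss is discontinuous. When a moving sample passes through another point, two values of the discriminator are tied together, and the loss may fall and then rise again. The proof in \citep{sfs} controls these collisions by first computing the loss at every configuration. We instead choose a sample whose collisions do not matter. If no generated sample sits at the data point $x_i$, then the discriminator value $f(x_i)$ occurs in only one term of the loss. The discriminator can optimize that term separately, wherever the partner $y_i$ goes, until $y_i$ reaches $x_i$.

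\textbf{Our contributions.}
The theorem is due to \citep{sfs}. We contribute the proof in Appendix~\ref{app:rp}, which answers two questions.
\begin{itemize}
\item \textit{Can the path be found without first computing the loss?}
Yes. We repeatedly move the partner of a dropped data point straight to that point.
\item \textit{Do the global minima need their own argument?}
No. Every move lowers the loss by the same amount, so the path also gives the value of the loss at its starting point.
\end{itemize}

\section{Landscape Analysis of RpGAN: Intuition and Toy Results}\label{sec:toy}

Let $X=(x_1,\dots,x_n)$ be the true data and $Y=(y_1,\dots,y_n)\in\dR^{d\times n}$ the generated data, where $n,d\ge1$. Given $h:\dR\to\dR$, RpGAN minimizes
\begin{equation}\label{eq:rp}
\gR(Y)=\frac1n\sup_{f\in C(\dR^d)}\ \sum_{j=1}^n h\big(f(x_j)-f(y_j)\big).
\end{equation}
We call $x_i$ \emph{dropped} if $x_i\notin\{y_1,\dots,y_n\}$.

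The only property of $C(\dR^d)$ that we need is \emph{interpolation}: a continuous function can take any prescribed values $b_k$ at finitely many distinct points $p_k$. For instance, take $f(u)=\sum_k b_k\prod_{l\ne k}\|u-p_l\|/\|p_k-p_l\|$.

\textbf{2-Point Case:}
The order of the moves already matters for $n=2$ and $d=1$. Let $h(t)=-\log(1+e^{-t})$, $X=(0,1)$ and $Y=(2,0)$. The initial loss is $0$.

Suppose we first move $y_1$ from $2$ to $x_1=0$. When $y_1=1$, the two differences in Eq.~\eqref{eq:rp} are opposite, and the loss is $-\log2$. Immediately afterwards it returns to $0$. Thus the loss is not monotone along this segment.

Suppose instead that we start with the dropped point $x_2=1$. As $y_2$ moves from $0$ to $1$, the loss stays at $0$, and it falls to $-\frac12\log 2$ on arrival. Now $x_1$ is dropped, so we move $y_1$ from $2$ to $0$. It again passes through $1$, but this time $f(x_1)$ is free and the loss does not change. On arrival the loss falls to its minimum $-\log2$.

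As the example shows, a move may create a new dropped point. Hence we will measure progress by the number of pairs with $y_j=x_j$.

\section{Main Theoretical Results}

\subsection{Landscape Results in Function Space}

We state both theorems of \citep{sfs}, with their original hypotheses and numbering. Theorem~\ref{thm:rp} is our subject. Theorem~\ref{thm:sep} supplies the contrast and is included for completeness.

For $h_1,h_2:\dR\to\dR$, the separable-GAN loss is
\begin{equation}\label{eq:sep}
\gS(Y)=\frac1{2n}\sup_{f\in C(\dR^d)}\ \sum_{j=1}^n\big[h_1(f(x_j))+h_2(-f(y_j))\big].
\end{equation}
Write $\xi(m)=\sup_{t\in\dR}\,[h_1(t)+m\,h_2(-t)]$.

\begin{assumption}\label{a1} $\sup_t h_1(t)=\sup_t h_2(t)=0$. \end{assumption}
\begin{assumption}\label{a2} $\xi(m)>m\,\xi(1)$ for $2\le m\le n$. \end{assumption}
\begin{assumption}\label{a3} $\xi(m)<\xi(m-1)$ for $1\le m\le n$. \end{assumption}

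\begin{thm}[Sun, Fang and Schwing]\label{thm:sep}
Let $x_1,\dots,x_n\in\dR^d$ be distinct, and let Assumptions \ref{a1}--\ref{a3} hold.
(i) The minimum of $\gS$ is $\frac12\xi(1)$, and $Y$ attains it iff $\{y_1,\dots,y_n\}=\{x_1,\dots,x_n\}$.
(ii) Each of the $n^n-n!$ tuples in $\{x_1,\dots,x_n\}^n$ that have a repeated entry is a sub-optimal strict local minimum of $\gS$.
\end{thm}

Remark: The statement in \citep{sfs} prints the minimum as $-\frac12\xi(1)$. The sign is a misprint, and the proof there also obtains $\frac12\xi(1)$.

We now turn to RpGAN.

\begin{Def}[global-min-reachable]
A point is global-min-reachable for a function $F$ if it is the start of a continuous path that ends at a global minimum of $F$ and along which $F$ is non-increasing.
\end{Def}

\begin{assumption}\label{a4} $\sup_t h(t)=0$ and $h(0)<0$. \end{assumption}
\begin{assumption}\label{a5} $h$ is concave on $\dR$. \end{assumption}

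\begin{thm}[Sun, Fang and Schwing]\label{thm:rp}
Let $x_1,\dots,x_n\in\dR^d$ be distinct, and let Assumptions \ref{a4} and \ref{a5} hold.
(i) The minimum of $\gR$ is $h(0)$, and $Y$ attains it iff $\{y_1,\dots,y_n\}=\{x_1,\dots,x_n\}$.
(ii) Every $Y\in\dR^{d\times n}$ is global-min-reachable for $\gR$.
\end{thm}

Remark: The function $h$ need not be smooth or monotone, and it need not attain its supremum. The logistic, hinge and least squares losses are all covered.

Theorem~\ref{thm:sep} is proved in Appendix~\ref{app:sep}, and Theorem~\ref{thm:rp} in Appendix~\ref{app:rp}. The two proofs are independent, and neither invokes a result from the literature.

\subsection{Discussion of Implications}

\textbf{Parameter space.}
Propositions 1 and 2 of \citep{sfs} transfer the two theorems to sufficiently expressive neural nets. That transfer uses only the statements of the theorems, so it no longer depends on the graph decomposition either.

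\textbf{Repeated data.}
The value $f(x_i)$ at a dropped point is free because the $x_i$'s are distinct. The case of repeated data is raised in \citep[Appendix G.2]{sfs}, and Theorem~\ref{thm:rp}(ii) can fail there. Let $h(t)=-\log(1+e^{-t})$, $X=(a,a,b)$ and $Y=(b,b,a)$ with $a\ne b$. Substituting $p=1/(1+e^{f(b)-f(a)})$ gives
\[
3\gR(Y)=\sup_{0<p<1}\log\big(p^2(1-p)\big)=\log\tfrac4{27}>\log\tfrac18=3\gR(X).
\]
If $Y'\ne Y$ is close to $Y$, then its changed entries lie outside $\{a,b\}$. Put $f(a)=f(b)=0$ and send the values of $f$ at the changed entries to $-\infty$. This gives $3\gR(Y')\ge 2h(0)=\log\frac14>\log\frac4{27}$. Thus $Y$ is a sub-optimal strict local minimum.

\section{Conclusion}

We gave a short proof that the empirical RpGAN loss has no bad basins. A dropped data point leaves one discriminator value free, and pairing lets this value absorb any motion of the partner sample. Apart from this observation, the proof needs only a count of matched pairs and one use of Jensen's inequality.

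\appendix

\section{Related Work}\label{app:related}

\textbf{The original proof.}
The closest work is \citep{sfs}, and two of our ingredients appear there. First, their path also sends one generated sample at a time towards its partner \citep[Claim J.1]{sfs}. They choose a vertex next to the root of a tree, which is $x_1$ in the example of Section~\ref{sec:toy}. The sample then has to avoid the other data points when $d\ge2$, and may have to stop early when $d=1$. In their language, we choose a leaf.

Second, the arXiv source of \citep{sfs} contains a warm-up example that is left out of the compiled paper. It observes that $f(x_i)$ is free when $x_i$ is dropped, and concludes that such a configuration is not a global minimum. Our addition is that this freedom persists along the entire segment from $y_i$ to $x_i$. It therefore yields the path directly and makes the graph analysis unnecessary.

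\textbf{Relativistic losses.}
When the true and generated distributions agree, a constant discriminator and Jensen's inequality determine the loss. This argument is used for the population loss in \citep[Appendix A]{jm2}, and for each cycle in \citep{sfs}. It is our Step 3. Huang et al.\ \citep{r3gan} quote Theorem~\ref{thm:rp} and study a different question, the local convergence of training with gradient penalties.

\textbf{Peeling.}
Repeatedly removing a vertex with no incoming edge is the classical method of topological sorting \citep{kahn}. Our moves occur in such an order, although the proof does not use this fact.

\section{Proof of Theorem \ref{thm:sep} (Landscape of Separable-GAN)}\label{app:sep}

This is the computation of \citep[Appendix I]{sfs} in condensed form, and we claim no novelty for it.

\textbf{Step 1: Global minima.}
Let $m_i=|\{j:y_j=x_i\}|$, so that $\sum_i m_i\le n$. Group the terms of Eq.~\eqref{eq:sep} by the point at which $f$ is evaluated. By interpolation, the groups can be optimized separately. The group at $x_i$ has supremum $\xi(m_i)$, and any other group has supremum $0$ by Assumption~\ref{a1}. The assumptions give $\xi(1)<\xi(0)=0$ and
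\begin{equation}\label{eq:sepvalue}
2n\,\gS(Y)=\sum_{i=1}^n\xi(m_i)\ \ge\ \xi(1)\sum_{i=1}^n m_i\ \ge\ n\,\xi(1).
\end{equation}
By Assumption~\ref{a2}, the first inequality is an equality iff every $m_i\le1$. The second is an equality iff $\sum_i m_i=n$. Both are equalities iff every $m_i=1$, which proves (i).

\textbf{Step 2: Strict local minima.}
Let $Y\in\{x_1,\dots,x_n\}^n$ have a repeated entry. It is sub-optimal by (i). Perturb it non-trivially, moving each entry by less than $\min_{k\ne l}\|x_k-x_l\|$. Every changed entry leaves the data set, so no $m_i$ increases and at least one decreases. By Assumption~\ref{a3} and the identity in Eq.~\eqref{eq:sepvalue}, the loss strictly increases. \hfill$\Box$

\section{Proof of Theorem \ref{thm:rp} (Landscape of RpGAN)}\label{app:rp}

All suprema below are finite, since $h\le0$ and $f=0$ is allowed.

\textbf{Step 1: One move.}
Suppose $x_i\notin\{y_1,\dots,y_n\}$. For $t\in[0,1]$, let $Y(t)$ be $Y$ with $y_i$ replaced by $y_i(t)=(1-t)y_i+tx_i$. The number
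\[
c=\sup_{f\in C(\dR^d)}\ \sum_{j\ne i}h\big(f(x_j)-f(y_j)\big)
\]
does not depend on $t$. We claim that
\begin{equation}\label{eq:move}
n\,\gR(Y(t))=\begin{cases}c, & 0\le t<1,\\ c+h(0), & t=1.\end{cases}
\end{equation}
For $t=1$, the $i$-th term of the loss equals $h(0)$ for every $f$. For $t<1$, the point $x_i$ differs from $y_i(t)$ and from all $x_j,y_j$ with $j\ne i$. Given any $f$ and any $s\in\dR$, interpolation lets us reset $f(x_i)$ to $f(y_i(t))+s$ while keeping the values of $f$ at all those other points. The $i$-th term becomes $h(s)$ and the remaining terms do not change. Hence $n\,\gR(Y(t))=c+\sup_s h(s)=c$, which proves Eq.~\eqref{eq:move}.

Since $h(0)<0$, the loss is non-increasing along this move and falls by exactly $|h(0)|/n$.

\textbf{Step 2: Repeat the move.}
Start from any $Y$, and apply Step 1 as long as some data point is dropped. Each move raises $|\{j:y_j=x_j\}|$ by one, so the process stops at some $Y^*$ after $k\le n$ moves. The moves join into a continuous path from $Y$ to $Y^*$ (constant if $k=0$), and $\gR$ is non-increasing along it. At $Y^*$ none of the $n$ distinct data points is dropped, so $Y^*$ is a permutation of $X$.

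\textbf{Step 3: The value at the endpoint.}
For every $f$, the differences $f(x_j)-f(y_j^*)$ therefore sum to $0$. As $h$ is concave, Jensen's inequality gives
\[
\frac1n\sum_{j=1}^n h\big(f(x_j)-f(y_j^*)\big)\le h(0),
\]
with equality for $f=0$. Thus $\gR(Y^*)=h(0)$, and
\begin{equation}\label{eq:value}
\gR(Y)=h(0)+\frac kn\,|h(0)|.
\end{equation}
So $\gR(Y)\ge h(0)$ for every $Y$. Equality holds iff $k=0$, that is, iff $\{y_1,\dots,y_n\}=\{x_1,\dots,x_n\}$. This proves (i). In particular $Y^*$ is a global minimum, and the path of Step 2 proves (ii). \hfill$\Box$

\medskip
\textbf{Remark:}
Eq.~\eqref{eq:value} also recovers the cycle formula of \citep{sfs}. Draw an arrow from each $x_j$ to $y_j$. A dropped point receives no arrow, so it lies on no cycle. A move turns its arrow into a loop and leaves the other cycles unchanged. At $Y^*$ all $n$ data points lie on cycles. Hence exactly $r=n-k$ of them do so at $Y$, and $\gR(Y)=\frac rn\,h(0)$.

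\end{document}
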